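# THE PRICE OF SEPARATION: EFFICIENT HIGH-CONFIDENCE RECOVERY OF BISIMULATION COSTS A NEARLY QUADRATIC FACTOR IN SAMPLES UNLESS NP = RP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system can learn from interaction which of its states are interchangeable. A recent theory of representation proves this in the limit: a threshold rule eventually finds the coarsest stable partition, or bisimulation, of a finite controlled process. We ask how many samples an efficient rule needs. Let the process have $m$ states and at most $D$ positive transition probabilities. Let $\delta$ be its Hellinger distance from the processes that merge two of its inequivalent states. For error probability $\alpha$, exhaustive search needs $O((D+\log(1/\alpha))/\delta^2)$ samples per state–operation pair, which is optimal when $\log(1/\alpha)\ge D$. We give a randomized polynomial-time rule that needs $O(m^2)$ times this bound and is not told $\delta$. Unless NP = RP, no polynomial-time rule succeeds with $O(m^{2-\gamma}\log(1/\alpha)/\delta^2)$ samples for any $\gamma>0$. This holds whenever $\log_2(1/\alpha)\ge2$ is a fixed integer polynomial in $m$, even for sparse chains with one operation. At high confidence, the sample cost of polynomial time therefore has exponent exactly two. At constant confidence, we obtain a gap but leave its exponent open.

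## 1 INTRODUCTION

A representation groups the conditions that a system may treat alike. Whether two conditions belong together depends on the groups they lead to, so evidence about one pair can bear on every other pair. Using all of that evidence can require a long computation.

Picture a sorting carousel with a prime number of stations. Each station passes a parcel to the next, and the chance of a successful scan drifts slowly around the ring. Neighboring stations look identical for a long time. Yet if any two stations were interchangeable, their successors would be too, and so would the whole ring. A difference between opposite sides therefore separates every pair of stations. Now suppose that several carousels are copies of one another, with unknown alignments. The same evidence can determine the alignments long before it makes them easy to find.

The grouping in question is probabilistic bisimulation (Larsen & Skou, 1991; Givan et al., 2003). Partition refinement computes it in polynomial time when the probabilities are known. Anonymous (2027, Theorem 3) uses it to realize the formation of representations from experience. That paper's rule links states with similar estimated responses and splits each group into connected components. The rule is almost surely correct from some time on, without being told any gap. We ask how far that time can be reduced.

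The closest earlier work concerns perturbed Markov chains. Kiefer & Tang (2021) give efficient approximate minimization algorithms and recover exact quotients from samples in experiments. They and Spork et al. (2024) prove NP-completeness of exact decision problems about small perturbations. Those results leave open whether an efficient learner needs more than a constant factor of extra data.

**Contributions.**

- **The statistical benchmark (C1).** We show that a Hellinger margin determines the sample size at high confidence when computation is unrestricted (Section 2).
- **Refinement by random cuts (C2).** We give a polynomial-time rule within a factor $O(m^2)$ of this benchmark. At sufficiently high confidence, the component rule can lose $\Omega(m^3)$ with any preset threshold (Section 3).
- **A matching limit (C3).** Unless NP = RP, no polynomial-time rule achieves a factor $O(m^{2-\gamma})$ at high confidence. This remains true if it knows the margin and chooses its samples adaptively (Section 4).

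## 2 Stable Partitions and Their Margin

### 2.1 The recovery problem

A model $M=(g,P)$ has a set $H$ of $m\ge2$ states and a finite set $A$ of operations. A *draw* from the row $(h,a)$ returns a Bernoulli outcome with mean $g(h,a)$ and an independent next state with law $P_a(h,\cdot)$. All partitions below refine a given initial partition $\Pi_0$.

A partition $\Pi$ is *stable* if states in a common block agree on $g(\cdot,a)$ and on $P_a(\cdot,B)$ for all $a\in A$ and $B\in\Pi$. There is a unique coarsest stable partition $\Pi_*(M)$, and every stable partition refines it (Givan et al., 2003).

The learner receives $N$ independent draws from each row. It also receives a bound $D$ on the number of positive transition probabilities; $D=m^2|A|$ is always valid. It must return $\Pi_*(M)$ with probability at least $1-\alpha$. Appendix B.2 transfers our guarantee to a single controlled trajectory with outcomes in $[0,1]$.

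### 2.2 The margin measures the evidence required

For probability vectors, write $d(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Let $d(M,M')^2$ be the sum of these squared distances over all outcome laws and transition laws. The *margin* of $M$ is

$$\delta(M)=\inf\{d(M,M'):\ \Pi_*(M')\text{ joins two states that }\Pi_*(M)\text{ separates}\},\tag{1}$$

with $\inf\emptyset=\infty$. It measures the total change needed to make a false merge true, including all further merges that this forces.

Given $\Pi$, define the profile of a state and the *dispersion* of the partition by

$$x_h^\Pi=\Big(\sqrt{g(h,a)},\ \sqrt{1-g(h,a)},\ \big(\sqrt{P_a(h,B)}\big)_{B\in\Pi}\Big)_{a\in A},\qquad V(\Pi)=\sum_{B\in\Pi}\sum_{h\in B}\|x_h^\Pi-\bar x_B^\Pi\|^2.\tag{2}$$

Here $\bar x_B^\Pi$ is the mean profile in $B$. Stability means $V(\Pi)=0$. Within a factor of two, $\delta(M)^2$ is the least dispersion of a partition containing a false merge (Lemma 1).

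Put $\lambda=\lceil\log_2(2/\alpha)\rceil$. A search over all partitions succeeds once

$$N>40(D+\lambda)/\delta(M)^2.\tag{3}$$

Conversely, for $\delta\le1/2$ and $\alpha\le1/4$, any learner for all models of margin at least $\delta$ needs $\Omega(\lambda/\delta^2)$ draws per row (Proposition 4). The benchmark is thus $\Theta(\lambda/\delta^2)$ when $\lambda\ge D$. We call this regime *high confidence*.

## 3 Refinement by Random Cuts

### 3.1 A chain of near neighbors defeats a threshold

On a carousel of margin about $\delta$, neighboring means differ by about $\delta m^{-3/2}$. The component rule keeps the ring together until its threshold falls to that scale. With the threshold of Anonymous (2027), this takes $\Omega(m^5/\delta^2)$ draws per row.

Retuning cannot remove the difficulty, because the threshold must also exceed the noise between equivalent states. For $\ln(1/\alpha)\ge400m^2$, every preset threshold needs $\Omega(m^3\lambda/\delta^2)$ draws (Proposition 8). A faster rule must sometimes cut where no individual gap is significant.

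### 3.2 The risk of a cut can be charged to its progress

Let $y_h^\Pi$ be the estimated profiles and $\widehat V$ their dispersion. Set $c=5(D+\lambda)/N$. One *run* starts from $\Pi_0$ and repeats the following steps while $\widehat V(\Pi)>m^2c$.

1. For every block and every profile coordinate, sort the block by that coordinate.
2. Among all gaps between consecutive values, choose one with probability proportional to its squared length.
3. Split that block at that gap, and recompute the profiles.

The *random-cut rule* makes $\lambda$ independent runs on the same data and returns their finest common coarsening.

The gaps inside true classes arise from estimation error, so their squared lengths sum to at most $2c$. Large dispersion, in turn, forces the gaps to separate many pairs of states. Together these facts give

$$\mathbb P(\text{the next cut splits a true class})\le m^{-2}\,\mathbb E[\text{number of pairs it separates}]\tag{4}$$

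until the first mistake. Each pair is separated at most once, so a run makes no mistake with probability at least one half. The rule recovers $\Pi_*$ with probability at least $1-\alpha$ once

$$N>10(m+1)^2(D+\lambda)/\delta(M)^2\tag{5}$$

(Theorem 6). Random coordinate cuts are familiar from explainable clustering (Gamlath et al., 2021; Esfandiari et al., 2022). Here the target classes are unknown, and each cut changes the coordinates.

## 4 The Limit of Polynomial-Time Recovery

### 4.1 A solution can be stored as an alignment

Take a Boolean constraint system with exactly one solution. Give each variable a carousel of prime length $L$, and add a reference carousel. Outcome means change by at most $\varepsilon$ per station. The value of a variable, zero or one, is the offset of its carousel from the reference.

A few additional states connect the carousels. They ensure that any nearly stable merge forces an alignment of all carousels, and that this alignment satisfies the constraints. The only alternative is to collapse a whole carousel, which has dispersion of order $L^3\varepsilon^2$. The correct partition therefore reveals the solution and has squared margin $\Omega(L^3\varepsilon^2)$ (Lemma 10).

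### 4.2 The data can be simulated without the solution

Setting every offset to zero gives a model that we can sample without knowing the solution. Each draw differs from a true draw by $O(\varepsilon^2)$ in relative entropy. One draw from every row thus costs $O(m\varepsilon^2)$.

When $L$ is a large power of the size of the constraint system, $L$ is nearly $m$. The squared margin then exceeds the simulation cost by nearly $m^2$. A learner that succeeds with

$$N=O\big(m^{2-\gamma}\lambda/\delta^2\big)\tag{6}$$

must often return the solution on simulated data as well. If it runs in polynomial time and $\lambda$ is polynomial in $m$, then NP = RP (Theorem 11).

## 5 Discussion and Conclusion

Eventual recovery conceals three different sample sizes. At sufficiently high confidence, unrestricted search needs order $\lambda/\delta^2$ draws per row. The component rule can need $m^3$ times as many. Random cuts reduce the factor to $m^2$, and no efficient rule lowers that exponent unless NP = RP. A learner that rewrites its own reconstruction procedure faces the same limit, provided its total running time is polynomial.

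The bounds do not match at constant confidence. For one operation, $D\le4m$, and $\alpha=1/4$, unrestricted search needs $O(m/\delta^2)$ draws. Random cuts need $O(m^3/\delta^2)$, and our lower bound excludes $O(m^{2-\gamma}/\delta^2)$. The best polynomial-time exponent between two and three remains open.

## AI USE STATEMENT

An AI system derived the results and wrote the text. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

All results are analytical. Appendices A–C contain the formal statements and proofs.

## REFERENCES

Rohit Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020. arXiv:1904.02291.

Anonymous. Causal separation: A theory of representation and recursive self-improvement. Under review at ICLR, 2027.

Giovanni Bacci, Giorgio Bacci, Kim G. Larsen, and Radu Mardare. On the metric-based approximate minimization of Markov chains, 2018. arXiv:1806.00528.

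Quentin Berthet and Philippe Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*, 2013.

Guy Blanc, Caleb Koch, Carmen Strassle, and Li-Yang Tan. Computational-statistical tradeoffs from NP-hardness. In *FOCS*, 2025.

Herman Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3), 1959.

Hossein Esfandiari, Vahab Mirrokni, and Shyam Narayanan. Almost tight approximation algorithms for explainable clustering. In *SODA*, 2022. arXiv:2107.00774.

Buddhima Gamlath, Xinrui Jia, Adam Polak, and Ola Svensson. Nearly-tight and oblivious algorithms for explainable clustering. In *NeurIPS*, 2021. arXiv:2106.16147.

Aurélien Garivier and Emilie Kaufmann. Optimal best arm identification with fixed confidence. In *COLT*, 2016.

Robert Givan, Thomas Dean, and Matthew Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147:163–223, 2003.

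Jonathan L. Gross. Voltage graphs. *Discrete Mathematics*, 9, 1974.

Stefan Kiefer and Qiyi Tang. Approximate bisimulation minimisation. In *FSTTCS*, 2021. arXiv:2110.00326.

Kim G. Larsen and Arne Skou. Bisimulation through probabilistic testing. *Information and Computation*, 94(1):1–28, 1991.

Timm Spork, Christel Baier, Joost-Pieter Katoen, Jakob Piribauer, and Tim Quatmann. A spectrum of approximate probabilistic bisimulations. In *CONCUR*, 2024. arXiv:2407.07584.

Leslie G. Valiant and Vijay V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

## A The Margin: Statements and Proofs

We use three standard facts. First, $d(p,p')^2\le\mathrm{KL}(p\|p')$. Second, $\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\le(u-v)^2/(v(1-v))$. Third, data processing gives, for any laws $Q,Q'$ and event $E$,

$$Q(E)\ln\frac1{Q'(E)}\le\mathrm{KL}(Q\|Q')+\ln2.\tag{7}$$

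Randomized algorithms may draw from explicitly given rational distributions. Fair coins simulate such draws in polynomial time with exponentially small error.

### A.1 Dispersion and distance

Subtracting block means is an orthogonal projection. Hence $\sqrt{V(\Pi)}$ is a 1-Lipschitz function of the stacked profiles.

**Lemma 1 (Dispersion determines the margin).** *For any models $M,M'$ and partition $\Pi$,*

$$\sum_h\|x_h^\Pi(M)-x_h^\Pi(M')\|^2\le d(M,M')^2.\tag{8}$$

*Let $v$ be the least dispersion in $M$ of a partition that does not refine $\Pi_*(M)$, with $v=\infty$ if there is none. Then $0<v\le\delta(M)^2\le2v$.*

*Proof.* The reverse triangle inequality gives

$$\big(\sqrt{p(B)}-\sqrt{p'(B)}\big)^2\le\sum_{h\in B}\big(\sqrt{p(h)}-\sqrt{p'(h)}\big)^2.$$

Summing proves (8). There are finitely many partitions, and those with zero dispersion refine $\Pi_*(M)$. Thus $v>0$.

If $M'$ is admissible in (1), take $\Pi=\Pi_*(M')$. It has zero dispersion in $M'$ and does not refine $\Pi_*(M)$. The Lipschitz property and (8) give $v\le V(\Pi)\le d(M,M')^2$.

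Conversely, let $\Pi$ attain $v$. Fix a block $B$, an operation, and either the outcome law or the transition law aggregated over $\Pi$. Its square roots form nonnegative unit vectors $\xi_h$, $h\in B$. Let $\theta=\|\bar\xi\|\in(0,1]$ and $u=\bar\xi/\theta$. Then

$$\sum_{h\in B}\|\xi_h-u\|^2=2|B|(1-\theta)\le2|B|(1-\theta^2)=2\sum_{h\in B}\|\xi_h-\bar\xi\|^2.$$

Replace each of these laws by the law with square root $u$. For transitions, rescale $P_a(h,\cdot)$ within each destination block $B'$ to have mass $u_{B'}^2$. If its old mass was zero, spread the new mass arbitrarily within $B'$. In both cases $B'$ contributes exactly $(\xi_{h,B'}-u_{B'})^2$ to the squared distance.

The resulting model $M'$ has $\Pi$ stable and $d(M,M')^2\le2v$. Since $\Pi$ refines $\Pi_*(M')$, this model is admissible in (1). □

For an odd prime $L$, define $f(i)=\min\{i,L-i\}$ on $\mathbb Z_L=\{0,\dots,L-1\}$. Its values at cyclic neighbors differ by at most one.

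**Lemma 2 (What small dispersion excludes).** *Suppose $V(\Pi)<\delta^2$.*

1. *States in a common block differ by less than $3\delta$ in every outcome mean and every transition probability into a block.*
2. *If $\varepsilon\ge14\delta L^{-3/2}$, no block contains $L$ states whose means under one operation are $\frac12+\varepsilon f(i)$, $i\in\mathbb Z_L$.*

*Proof.* Two profiles in a block are at distance at most $\sqrt{2V(\Pi)}$. Also $|p-p'|\le2|\sqrt p-\sqrt{p'}|$ on $[0,1]$. This proves the first claim.

Direct summation gives $\sum_if(i)=(L^2-1)/4$ and $\sum_if(i)^2=L(L^2-1)/12$. Hence

$$\sum_i(f(i)-\bar f)^2=\frac{(L^2-1)(L^2+3)}{48L}\ge\frac{L^3}{48}.$$

Suppose a block contains the stated means $g_i$, and let $z$ be its mean value of the coordinate $\sqrt g$. Then

$$V(\Pi)\ge\sum_i(\sqrt{g_i}-z)^2\ge\frac14\sum_i(g_i-z^2)^2\ge\frac{\varepsilon^2L^3}{192}>\delta^2,$$

a contradiction. □

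### A.2 Estimation and unrestricted recovery

Let $\widehat M$ be the empirical model, and recall that $c=5(D+\lambda)/N$. Obtain $y_h^\Pi$ by rounding $x_h^\Pi(\widehat M)$ to rationals, with total squared error at most $c/125$ for each $\Pi$. This requires $O(\log(m|A|N))$ bits per coordinate.

**Lemma 3 (Simultaneous accuracy).** *With probability at least $1-\alpha/2$,*

$$\sum_h\|y_h^\Pi-x_h^\Pi\|^2\le c\quad\text{for every }\Pi.\tag{9}$$

*It suffices that the outcomes are mutually independent and the next states are mutually independent. The two families may depend on each other.*

*Proof.* Let $\hat p$ be the empirical law of $N$ independent samples from a law $p$ supported on $n$ points. Agrawal (2020, Theorem I.3, with $t=N/2$) gives

$$\mathbb E\exp\big(\tfrac N2\mathrm{KL}(\hat p\|p)\big)\le2^{n-1}.$$

Let $K_1$ and $K_2$ sum these divergences over the outcome laws and the transition laws, respectively. Then $\mathbb Ee^{NK_1/2}\le2^{m|A|}$ and $\mathbb Ee^{NK_2/2}\le2^{D-m|A|}$. Cauchy–Schwarz and Markov's inequality yield

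$$\mathbb P\big(N(K_1+K_2)>4(D+\lambda)\big)\le2^{D/2}e^{-D-\lambda}\le\alpha/2.$$

Outside this event, $d(\widehat M,M)^2\le4c/5$. Now apply (8) and $\sqrt{4/5}+\sqrt{1/125}<1$. □

Call a learner *cautious* if, on every model, it separates equivalent states with probability at most $\alpha$.

**Proposition 4 (Statistical benchmark).**

1. *Under (3), with probability at least $1-\alpha$, the partition with fewest blocks among those satisfying $\widehat V\le c$ is $\Pi_*$.*
2. *Let $\delta\le1/2$ and $\alpha\le1/4$. Suppose a learner has error at most $\alpha$ on all models with one operation, $\Pi_0=\{H\}$, $D=m$, and margin at least $\delta$. Then $N\ge\ln(1/(2\alpha))/(4\delta^2)$.*
3. *If a cautious learner has error at most $\alpha$ on a model with $\delta(M)<1$, then $N\ge\ln(1/(4\alpha))/(2\delta(M)^2)$.*

*Proof.* (1) Assume (9). Then $\widehat V(\Pi_*)\le c$. Every partition with $\widehat V\le c$ has $2V\le8c<\delta(M)^2$, so it refines $\Pi_*$ by Lemma 1.

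(2) Make every state absorbing. In one model all means are zero, so $\Pi_*=\{H\}$ and the margin is infinite. In a second model, change one mean to $2\delta^2$. Joining that state to another has dispersion at least $\delta^2$, so this model has margin at least $\delta$. It produces the first model's data with probability $(1-2\delta^2)^N\ge e^{-4N\delta^2}$. On those data the learner returns $\{H\}$ with probability at least $1/2$. Thus $\alpha\ge\frac12e^{-4N\delta^2}$.

(3) Take $M'$ admissible in (1) with $d(M,M')<1$. The output $\Pi_*(M)$ has probability at least $1-\alpha$ under $M$ and at most $\alpha$ under $M'$. The Hellinger affinity of the two data laws is therefore at most $2\sqrt\alpha$. It also equals $\prod_j(1-d_j^2/2)^N\ge e^{-Nd(M,M')^2}$, where $d_j$ ranges over the distances between corresponding laws. Let $d(M,M')$ decrease to $\delta(M)$. □

## B Random Cuts: Statements and Proofs

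### B.1 Recovery in polynomial time

Call $\Pi$ *safe* if $\Pi_*$ refines it. The initial partition is safe.

**Lemma 5 (One run is often safe).** *Fix data satisfying (9). A run makes at most $m-1$ cuts, and its output is safe with probability at least $1/2$.*

*Proof.* Positive dispersion supplies a positive gap, and each cut adds a block. This proves the first claim.

Consider a step from a safe partition $\Pi$. Give each gap its squared length as weight, and let $Z$ be the total weight. Call a gap *bad* if cutting there splits a class of $\Pi_*$.

*The bad weight is small.* Each block of $\Pi$ is a union of classes of $\Pi_*$. Hence $x_h^\Pi$ is constant on each class $G$. In coordinate $j$, the gaps that split $G$ are nonoverlapping subintervals of the range of its estimated values. Their total weight is at most

$$\Big(\max_{h\in G}y_{h,j}^\Pi-\min_{h\in G}y_{h,j}^\Pi\Big)^2\le2\sum_{h\in G}\big(y_{h,j}^\Pi-x_{h,j}^\Pi\big)^2.$$

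Summing over $G$ and $j$ bounds the bad weight by $2c$.

*The expected progress is large.* Let $z_1\le\dots\le z_b$ be one coordinate of one block, and put $w_i=(z_{i+1}-z_i)^2$. By Cauchy–Schwarz,

$$b\sum_p(z_p-\bar z)^2=\sum_{p<p'}(z_{p'}-z_p)^2\le\sum_iw_i\sum_{p\le i<p'}(p'-p)=\frac b2\sum_i i(b-i)\,w_i.$$

Cutting at gap $i$ separates $\phi=i(b-i)$ pairs. Summing over blocks and coordinates gives

$$\mathbb E[\phi\mid\Pi]\ge\frac{2\widehat V(\Pi)}Z>\frac{2m^2c}Z\ge m^2\,\mathbb P(\text{bad cut}\mid\Pi).$$

This is (4). The first bad cut, if there is one, is made from a safe partition. Sum (4) over the steps made from safe partitions and take expectations. Since no pair is separated twice,

$$\mathbb P(\text{some bad cut})\le m^{-2}\,\mathbb E\sum\phi\le m^{-2}\binom m2<\frac12.\qquad\square$$

**Theorem 6 (Recovery by random cuts).** *Let $M$ have at most $D$ positive transition probabilities. Given the counts, the random-cut rule runs in time polynomial in $m$, $|A|$, $\log N$, and $\lambda$. For every $N$, its output is safe with probability at least $1-\alpha$. If*

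$$N>10(m+1)^2(D+\lambda)/\delta(M)^2,$$

*its output equals $\Pi_*(M)$ with probability at least $1-\alpha$.*

*Proof.* There are fewer than $\lambda m$ cuts, and each requires sorting at most $|A|(m+2)$ coordinates. This gives the time bound.

Assume (9), which fails with probability at most $\alpha/2$. By Lemma 5, some run is safe except with probability $2^{-\lambda}\le\alpha/2$. The common coarsening is then safe.

Every run ends with $\widehat V\le m^2c$, and hence with $V\le(m+1)^2c$. Under the sample bound, $2V<\delta(M)^2$. Lemma 1 shows that every run refines $\Pi_*$. Their finest common coarsening does so too. A safe partition that refines $\Pi_*$ equals it. □

With $D=m^2|A|$ the rule is cautious. By Proposition 4(3), at high confidence it is within $O(m^2)$ of every cautious learner on each individual model with $\delta(M)<1$.

### B.2 Observation during operation

**Corollary 7 (A single controlled trajectory).** *Suppose outcomes lie in $[0,1]$. Given the past and the current row $(h,a)$, let the outcome have mean $g(h,a)$ and the next state have law $P_a(h,\cdot)$. Suppose every row is visited infinitely often almost surely. Replace each outcome by a coin with that outcome as its bias, and use the first $N$ visits to each row. Then Theorem 6 holds. If the rule is executed once for each $N$ with $\alpha=(N+1)^{-2}$, almost surely all sufficiently late outputs equal $\Pi_*$.*

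*Proof.* For each row and each of its first $N$ visits, choose a positive function with mean one under that row's coin law. Multiply their observed values in temporal order. The running product is a bounded martingale, and its limit contains every factor. The full product therefore has mean one. Since the functions were arbitrary, the coins are independent with the required laws.

The same argument applies to next states, so Lemma 3 holds. The margin is positive, so (5) holds for all large $N$. Borel–Cantelli gives the last claim. □

### B.3 The component rule

The *component rule* has a threshold $\tau\ge0$. Within each block, it links states whose estimated outcome means and block transition probabilities all differ by at most $\tau$. It splits blocks into connected components and repeats. With $N$ draws per row, Anonymous (2027) uses $\tau=4m\sqrt{2\ln(N+1)/N}$.

Let $m$ be an odd prime, $\delta\le1/100$, and $\varepsilon=14\delta m^{-3/2}$. The *carousel* has states $\mathbb Z_m$, one operation $i\mapsto i+1$, means $\frac12+\varepsilon f(i)$, and $\Pi_0=\{H\}$. Its *flat version* has every mean equal to $\frac12$.

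**Proposition 8 (Thresholds lose more).** *Both models have margin at least $\delta$.*

1. *With the original threshold and $N\le m^5/(20\delta^2)$, the component rule fails on the carousel with probability at least $3/4$.*
2. *Let $\ln(1/\alpha)\ge400m^2$. If one threshold, chosen before seeing the data, gives error at most $\alpha$ on both models, then $N\ge m^3\ln(1/\alpha)/(26000\,\delta^2)$.*

*Proof.* The flat version has one class and infinite margin. In the carousel, let $V(\Pi)<\delta^2$. By Lemma 2(1), $i\sim j$ implies $i+1\sim j+1$. Since $m$ is prime, $\Pi$ is discrete or has one block. Lemma 2(2) excludes the latter. Thus $\Pi_*$ is discrete, and the margin is at least $\delta$ by Lemma 1.

Put $t=\varepsilon+2\sqrt{m/N}$. By Chebyshev's inequality and a union bound, all estimated means are within $\sqrt{m/N}$ of their true values with probability at least $3/4$. If $\tau\ge t$, all neighbors are then linked, and the rule returns one block. In case (1), $t\le4.3m/\sqrt N\le\tau$.

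In case (2), we must therefore have $\tau<t$. The rule also fails on the carousel when every outcome is one. Hence $\alpha\ge2^{-mN}$, which gives $N\ge400m$ and $t<1/4$.

Let $E$ be the event that the estimated mean of state $0$ exceeds $\frac12+t$. Under a coin of bias $\frac12+2t$, Chebyshev's inequality gives $E$ probability at least $1/2$. By (7), its probability in the flat model satisfies

$$\ln(1/\mathbb P(E))\le32Nt^2+2\le64N\varepsilon^2+256m+2.$$

Independently, all other estimates are at most $\frac12$ with probability at least $2^{-m}$. When both events occur, state $0$ is wrongly split off. Thus $\ln(1/\alpha)\le64N\varepsilon^2+258m$, and so $N\varepsilon^2\ge\ln(1/\alpha)/128$. Substituting $\varepsilon$ completes the proof. □

## C The Computational Limit: Statements and Proofs

### C.1 Constraint systems with one solution

An *exact-one system* has variables $1,\dots,k$ and nonempty sets $S_1,\dots,S_q$ of at most three variables. Every variable occurs in some set. A solution is a vector $\sigma\in\{0,1\}^k$ with exactly one $1$ in each set. Write $s=k+q$.

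We use the theorem of Valiant & Vazirani (1986) in the following form. Suppose a randomized polynomial-time algorithm finds, with probability at least $1/3$, the satisfying input of every Boolean circuit that has exactly one. Then NP = RP. The encoding below is routine and is included for completeness.

**Lemma 9 (Unique solutions are hard to find).** *The same statement holds for exact-one systems.*

*Proof.* Take a circuit of AND and NOT gates. For each wire $w$, introduce variables $w,\bar w$ and the set $\{w,\bar w\}$. Encode $w=\neg a$ by $\{a,w\}$. Encode $w=a\wedge b$ with fresh variables $y,z,t$ and the sets

$$\{w,y,\bar a\},\qquad\{w,z,\bar b\},\qquad\{y,z,t\}.$$

These say $w+y=a$, $w+z=b$, and $y+z+t=1$. For each $(a,b)$ they have exactly one Boolean solution, and it has $w=ab$. Finally, add the singleton set of the output wire. Solutions now correspond bijectively to satisfying inputs, and the system has linear size. □

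### C.2 A chain with one admissible alignment

Fix an exact-one system and an odd prime $L$. Put $\delta=1/(60kq)$, and let $\varepsilon$ be the power of two satisfying

$$14\delta L^{-3/2}\le\varepsilon<28\delta L^{-3/2}.$$

For any $\sigma\in\{0,1\}^k$, set $\sigma(0)=0$. The model $M_\sigma$ has one operation, $\Pi_0=\{H\}$, and the following states.

| State | Outcome mean | Next state |
|---|---|---|
| $(u,i)$, for $0\le u\le k$ and $i\in\mathbb Z_L$ | $\frac12+\varepsilon f(i+\sigma(u))$ | $(u,i+1)$ with probability $\frac12$; $r$ with probability $\frac u{2k}$; otherwise $r'$ |
| $r$ | $0$ | uniform on $e_1,\dots,e_q$ |
| $r'$ | $0$ | uniform on $e'_1,\dots,e'_q$ |
| $e_j$, for $1\le j\le q$ | $\frac j{4q}$ | uniform on $\{(u,0):u\in S_j\}$ |
| $e'_j$, for $1\le j\le q$ | $\frac j{4q}$ | $(0,1)$ with probability $1/\lvert S_j\rvert$; otherwise $(0,0)$ |

The states $(u,\cdot)$ form carousel $u$, and their means lie in $[\frac12,\frac34]$. Only these means depend on $\sigma$. The number of states is $m=(k+1)L+2q+2$, so $L\le m\le2sL$. At most $3(k+1)L+7q\le4m$ transition probabilities are positive.

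Let $\Pi_\sigma$ have the blocks $\{r,r'\}$, the pairs $\{e_j,e_j'\}$, and

$$B_l=\{(u,i):i+\sigma(u)=l\},\qquad l\in\mathbb Z_L.$$

**Lemma 10 (Rigidity).** *If $\sigma$ is the only solution of the system, then $\Pi_*(M_\sigma)=\Pi_\sigma$ and $\delta(M_\sigma)\ge\delta$.*

*Proof.* We first check stability. Each state in $B_l$ has mean $\frac12+\varepsilon f(l)$ and moves to $B_{l+1}$ or $\{r,r'\}$ with equal probability. Both $r$ and $r'$ reach each pair $\{e_j,e'_j\}$ with probability $1/q$. Since $\sigma$ is a solution, both $e_j$ and $e'_j$ reach $B_1$ with probability $1/|S_j|$ and $B_0$ otherwise. Thus $\Pi_\sigma$ is stable.

Now let $\Pi$ be a nondiscrete partition with $V(\Pi)<\delta^2$, and write $\sim$ for its equivalence relation. We show that $\Pi=\Pi_\sigma$.

*Step 1: transitions agree exactly.* Every transition probability is a multiple of $1/(6kq)$, which exceeds $3\delta$. By Lemma 2(1), equivalent states have equal transition probabilities into every block. Their means differ by less than $3\delta<1/(4q)$. Each block is therefore contained in $\{r,r'\}$, in one pair $\{e_j,e_j'\}$, or in the set of carousel states.

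*Step 2: merges propagate around the carousels.* A carousel state has exactly one carousel successor. Hence $(u,i)\sim(v,i')$ implies $(u,i+1)\sim(v,i'+1)$.

*Step 3: a block meets each carousel at most once.* Suppose $(u,i)\sim(u,i+t)$ with $t\ne0$. By Step 2 this holds for every $i$. Since $L$ is prime, the whole carousel lies in one block. This contradicts Lemma 2(2).

*Step 4: $r\sim r'$.* Suppose not, so that $\{r\}$ is a block. States on different carousels reach it with different probabilities. Together with Step 3, this makes every carousel state a singleton. The state $e'_j$ reaches $(0,1)$ with positive probability and $e_j$ does not, so they too are separated. Then $\Pi$ is discrete, a contradiction.

*Step 5: the alignment is a solution.* The block of $e_j$ receives positive mass from $r$, and hence from $r'$. Thus $e_j\sim e_j'$ for every $j$. The states $(0,0)$ and $(0,1)$ lie in different blocks by Step 3. Compare the transitions of $e_j$ and $e'_j$. Exactly one $u\in S_j$ has $(u,0)\sim(0,1)$, and every other $u\in S_j$ has $(u,0)\sim(0,0)$.

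Every variable occurs in a set, so these alternatives define a solution. By uniqueness it is $\sigma$. Step 2 gives $(u,i)\sim(0,i+\sigma(u))$ for all $u$ and $i$. Step 3 keeps different $B_l$ apart. Hence $\Pi=\Pi_\sigma$.

Every partition with dispersion below $\delta^2$ therefore refines the stable partition $\Pi_\sigma$. This identifies $\Pi_*$, and Lemma 1 gives the margin. □

### C.3 The reduction

**Theorem 11 (The exponent two is necessary).** *Fix constants $K\ge1$ and $\gamma\in(0,1)$, and an integer polynomial $\ell$ with $\ell(m)\ge2$. The polynomial may be constant. Consider models with one operation, $\Pi_0=\{H\}$, at most $4m$ positive transition probabilities, and margin at least $\delta$.*

*Suppose a randomized learner is given $m$, $N$, and $\delta$, and runs in time polynomial in $m$, $N$, and $1/\delta$. Suppose it returns $\Pi_*$ on every such model with probability at least $1-2^{-\ell(m)}$ whenever*

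$$N\ge Km^{2-\gamma}\,\ell(m)/\delta^2.$$

*Then NP = RP. This remains true if the learner allocates its $mN$ draws among the rows adaptively.*

*Proof.* Take an exact-one system with a unique, unknown solution $\sigma$. Put $\rho=Km^{2-\gamma}$. By Bertrand's postulate, we can find a prime $L$ of polynomial size in $s$ with $L^\gamma\ge10^7Ks^3$. Since $m\ge L$,

$$\rho\le m^2/(10^7s^3).\tag{10}$$

Write $\ell=\ell(m)$, and choose an integer $N$ between $\rho\ell/\delta^2$ and $2\rho\ell/\delta^2$. All these parameters are polynomial in $s$. The model $M_{\mathbf 0}$, with every offset zero, can be constructed without knowing $\sigma$. Run the learner on draws from $M_{\mathbf 0}$, stopping it at its time bound.

Let $Q_{\mathbf 0}$ and $Q_\sigma$ be the laws of the learner's transcript under $M_{\mathbf 0}$ and $M_\sigma$. The two models have the same transitions. Where their means differ, both lie in $[\frac12,\frac34]$ and differ by at most $\varepsilon$. One draw from any row therefore has relative entropy at most

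$$\frac{16}3\varepsilon^2\le\frac{4200\,\delta^2}{L^3}\le\frac{34000\,s^3\delta^2}{m^3}.$$

The chain rule applies also to adaptively chosen rows. With (10), it gives

$$\mathrm{KL}(Q_{\mathbf 0}\|Q_\sigma)\le mN\cdot\frac{34000\,s^3\delta^2}{m^3}\le0.0068\,\ell.$$

Let $E$ be the event that the output differs from $\Pi_\sigma$. By Lemma 10, $M_\sigma$ satisfies the learner's assumptions, so $Q_\sigma(E)\le2^{-\ell}$. Inequality (7) yields

$$Q_{\mathbf 0}(E)\le\frac{0.0068}{\ln2}+\frac1\ell\le0.51.$$

Thus the simulation returns $\Pi_\sigma$ with probability at least $0.49$. This partition reveals the solution: $\sigma(u)=1$ exactly when $(u,0)$ and $(0,1)$ share a block. Implementing the draws with fair coins leaves the success probability above $1/3$. Lemma 9 gives NP = RP. □

## D Scope and Relation to Earlier Work

### D.1 Approximate minimization

Kiefer & Tang (2021) prove that it is NP-complete to decide whether a small perturbation has a bisimulation quotient of a prescribed size. They also show that transitive merging can accumulate a linear error, the phenomenon behind Proposition 8. Spork et al. (2024) prove NP-completeness of bisimilarity after perturbation. Bacci et al. (2018) prove hardness of approximate minimization in a bisimilarity metric.

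Those problems take an explicit chain as input. In our problem the true chain has an exact stable partition, which would be easy to compute from its probabilities. The difficulty comes entirely from sampling. We know of no earlier determination of its polynomial-time sample cost.

### D.2 Borrowed tools

Distance to the nearest alternative and the associated change-of-measure arguments are standard in sequential testing (Chernoff, 1959; Garivier & Kaufmann, 2016). Proposition 4 applies these ideas. Explainable clustering uses random coordinate cuts, with distributions adapted to squared costs, to separate given centers (Gamlath et al., 2021; Esfandiari et al., 2022). The gap estimate in Lemma 5 is a classical discrete Poincaré inequality. Cyclic copies joined with offsets are the construction underlying voltage graphs (Gross, 1974).

Statistical–computational gaps often rest on average-case assumptions (Berthet & Rigollet, 2013). Blanc et al. (2025) derive tradeoffs for PAC learning from worst-case hardness of NP. The steps specific to this paper are the charging argument of Lemma 5 and the rigid chain of Lemma 10.

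### D.3 Analytical scope

The results concern exact recovery in finite, fully observed processes with fixed laws. Theorem 11 is a worst-case statement and does not prevent faster recovery on particular families. It matches Theorem 6 in the exponent of $m$ when $\lambda\ge D$ and $\lambda$ is polynomial in $m$. We do not claim that the additive term $D$ is optimal. The neural self-modification results of Anonymous (2027) are not addressed here.
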